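\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}

\title{The Evaluation Complexity of Adaptive Agent Design}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An agent updates its $w$ internal states by a mixture of $N$ given kernels and obtains its policy by soft $Q$-learning on a fixed log. We ask how many noisy evaluations are needed to find $\eps$-optimal mixture weights when nothing is known about the environment. Let $\eta$ be a lower bound on the transition probabilities of the kernels. For fixed $w$, $N$ and small $\eps$, the answer is $\Theta(\log^{w(N-1)}(1/\eta))$. More generally, for $w$ up to order $\log(1/\eta)$ and $\eps\ge\eta^{1/20}$, it is $\Theta(\log(1/\eta)/w)^{w(N-1)}\eps^{-2}$, up to a power of $\log(1/\eps)$. The upper bound holds in every non-Markovian environment and needs no mixing assumption. The lower bound holds already in finite partially observed Markov decision processes. The main step shows that the design objective is analytic, with a radius that does not depend on the environment. It rests on a variation inequality for martingales that take few values at each time.
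\end{abstract}

\section{Introduction}

A decision maker with limited memory must often act in a world that is far more complicated than itself. Its performance then depends on what it remembers as well as on how it acts. If the memory is tuned by trial and error, one would like the number of trials to be governed by the size of the agent, and not by the size of the world.

The agent-state framework of \cite{DVZ22} models such a decision maker by a finite, recursively updated state. For a fixed update rule, $Q$-learning converges under suitable ergodicity conditions to the solution of an averaged Markov decision process \cite{CSBD24,KY23}, and so does its regularized version \cite{SGM25}. Velicheti, Bose and Ba\c{s}ar \cite{VBB26} make the update rule a design variable. They replay a log through a mixture $f_\theta=\sum_i\theta_if_i$ of positive kernels, train a soft $Q$-learner on the resulting states, and tune $\theta$ using noisy evaluations of the deployed value $V_D(\theta)$.

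When the environment is a finite partially observed Markov decision process (POMDP), they show that $V_D$ is smooth and apply Bayesian optimization \cite{SKKS10}. Their derivative bounds involve the mixing time of the joint latent chain, and their regret bound involves a norm of $V_D$ that is shown only to be finite. The entrywise perturbation theory of Markov chains \cite{OC93,TVW15} can remove the mixing time, but it puts the number of latent states in its place. Neither approach gives a bound in terms of the agent alone.

A second line of work turns out to be relevant. Once the log is fixed, the agent is a read-once branching program of width $w$ whose input is a sequence of rolls of a die with law $\theta$. How well such a program can detect the bias of a coin is the \emph{coin problem} \cite{BV10,Ste13,CGR14,BGZ21}. For constant width $w\ge3$ and length $n$, the smallest detectable bias has order $(\log n)^{-(w-2)}$. This suggests that the policy of a small agent cannot depend very sharply on $\theta$, whatever the log contains.

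In this paper, we determine the number of evaluations that agent design requires. Let all transition probabilities be at least $\eta$, so that the agent may retain information for about $1/\eta$ steps, and put $L=\log(1/\eta)$. We prove that (i) in every environment, $V_D$ is analytic with radius $O(1+L/w)^{-(w-1)}$ in logarithmic coordinates; (ii) an $\eps$-optimal design can be found with $O(1+L/w)^{w(N-1)}\eps^{-2}\log^N(1/\eps)$ evaluations; and (iii) $\Omega(L/w)^{w(N-1)}\eps^{-2}$ evaluations are necessary when $w$ is at most a small multiple of $L$ and $\eps\ge\eta^{1/20}$ is small. For example, two states and two kernels cost $\Theta(\log^2(1/\eta))$ evaluations at fixed accuracy. In that same case, the norm in the guarantee of \cite{VBB26} can be polynomial in $1/\eta$.

\section{A Mixture Agent in a Non-Markovian Environment}
\label{sec:setup}

The sets $\mathcal A$, $\mathcal O$ and $\mathcal S$ of actions, observations and agent states are finite, with $w=|\mathcal S|\ge2$. Rewards are normalized so that $r(s,a,o)\in[0,1]$. We fix a discount factor $\gamma\in(0,1)$, a temperature $\tau>0$, and $N\ge2$ base kernels. For $\theta$ in the probability simplex $\Theta\subset\mathbb R^N$, the agent state evolves by
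\[
s_{t+1}\sim f_\theta(\cdot\mid s_t,a_t,o_{t+1}),\qquad f_\theta=\sum_{i=1}^N\theta_if_i .
\]
We use two assumptions.

\begin{assumption}[Positive kernels]\label{ass:pos}
Every entry of every $f_i$ is at least $\eta>0$.
\end{assumption}

\begin{assumption}[One log]\label{ass:log}
The log $(a_t,o_{t+1})_{t\in\mathbb Z}$ is a stationary process whose law does not depend on $\theta$, and each action has positive probability.
\end{assumption}

Assumption~\ref{ass:log} describes Algorithm~1 of \cite{VBB26}, which collects its data once and replays them for every candidate. It also covers fresh data from a behavioral policy that ignores the agent state, and a finite log replayed cyclically from a random position. Remark~\ref{rem:loop} shows that independence from $\theta$ cannot be dropped.

Given the log, the replayed state is a time-inhomogeneous Markov chain with matrices $K_t^\theta(s,s')=f_\theta(s'|s,a_t,o_{t+1})$. Each matrix contracts total variation by the factor $1-w\eta$. Hence the limit
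\begin{equation}\label{eq:D}
D_\theta(s,a,o)=\lim_{n\to\infty}\E\bigl[(\nu K^\theta_{-n}\cdots K^\theta_{-1})(s)\,\one\{a_0=a,\ o_1=o\}\bigr]
\end{equation}
exists and is the same for every probability vector $\nu$. Set $\bar O_\theta(o|s,a)=D_\theta(s,a,o)/\sum_{o'}D_\theta(s,a,o')$ and
\[
\bar r_\theta(s,a)=\sum_o\bar O_\theta(o|s,a)r(s,a,o),\qquad
\bar P_\theta(s'|s,a)=\sum_o\bar O_\theta(o|s,a)f_\theta(s'|s,a,o).
\]
Following \cite{VBB26}, we identify the inner loop with its limit, the unique solution of
\begin{equation}\label{eq:bellman}
Q_\theta=\bar r_\theta+\gamma\bar P_\theta v_\theta,\qquad v_\theta(s)=\tau\log\sum_a e^{Q_\theta(s,a)/\tau}.
\end{equation}
The learned policy is $\pi_\theta(a|s)\propto e^{Q_\theta(s,a)/\tau}$.

The pair $(f_\theta,\pi_\theta)$ is then deployed in an environment that draws $o_{t+1}$ from an arbitrary function of the entire history of actions and observations. The initial history and $s_0$ have any joint law that does not depend on $\theta$. The objective, which is the one analyzed in \cite[Section~5]{VBB26}, is
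\[
V_D(\theta)=\E_\theta\Bigl[\sum_{t\ge0}\gamma^t r(s_t,a_t,o_{t+1})\Bigr].
\]

Throughout, $L=\log(1/\eta)\ge\log2$, $m=w-1$, $d=N-1$ and $\sigma=1/(1-\gamma)$. The letters $c$ and $C$ denote positive constants that depend only on $N$, $\gamma$ and $\tau$, and may change from line to line.

\section{Agent Design on a Logarithmic Grid}
\label{sec:alg}

An \emph{evaluation} at $\theta$ returns $V_D(\theta)+\xi$, where $\xi$ is centered and $\sigma$-sub-Gaussian given the past. The return of one rollout is an example. A \emph{design procedure} knows the base kernels and the reward, chooses its evaluation points adaptively, and receives no other information. This is the interface of the outer loop in \cite{VBB26}.

Let $\mathcal K(w,\eta,\eps)$ be the least number of evaluations with which a design procedure can output $\hat\theta$ satisfying
\[
\Pp\Bigl(V_D(\hat\theta)\ge\sup_\Theta V_D-\eps\Bigr)\ge\tfrac23 .
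\]
Here we take the worst case over all alphabets, rewards, kernels, logs, environments and noise laws allowed above.

Our procedure covers $\Theta$ by cells of equal size in the coordinates $\log(\theta_i+\eta/N)$. Define
\begin{equation}\label{eq:par}
\Lambda=10\Bigl(2e\bigl(1+\tfrac{4L}{m}\bigr)\Bigr)^{m},\qquad
\varrho=\frac{\min\{1,\tau\}(1-\gamma)^3}{1000\,\Lambda},\qquad h=\frac{\varrho}{16N},
\end{equation}
and $t_j=\frac\eta N((1+h)^j-1)$ for $j\ge0$. For an index $i_0$, use $(\theta_i)_{i\ne i_0}$ as coordinates on the hyperplane $\sum_i\theta_i=1$. A \emph{cell} is a box $\prod_{i\ne i_0}[t_{j_i},t_{j_i+1}]$ that contains a point of $\Theta$ with $\theta_{i_0}\ge1/N$.

As $i_0$ varies, the cells cover $\Theta$. The sides of a cell have lengths $h(t_{j_i}+\eta/N)$, which add up to at most $2h$. Thus $\theta_{i_0}\ge1/(2N)$ on the whole cell, and the cell lies in $\Theta$. The number $B$ of cells satisfies
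\begin{equation}\label{eq:cells}
B\le N\bigl(3h^{-1}\log(2N/\eta)\bigr)^d\le C(L\Lambda)^d .
\end{equation}

The subroutine $\textsc{Fit}(E,\eps',\delta')$ identifies the cell $E$ with $[-1,1]^d$ by rescaling each coordinate. With $\Gamma_n=(1+\log n)^d$, it takes the least $n\ge1$ such that $4\sigma(1+\Gamma_n)4^{-n}\le\eps'/2$. It evaluates each of the $n^d$ tensor-product Chebyshev nodes $\lceil8\sigma^2\Gamma_n^2\log(2n^d/\delta')/\eps'^2\rceil$ times, and returns the polynomial that interpolates the averages. Algorithm~\ref{alg:main} compares the cells in a tournament. Halving the field while tightening the accuracy is borrowed from best-arm identification \cite{EMM06}.

\begin{algorithm}[t]
\caption{Agent Design by Knockout}\label{alg:main}
\begin{algorithmic}[1]
\Require Accuracy $\eps\in(0,1/2]$; evaluation oracle.
\Ensure Mixture weights $\hat\theta$.
\State Start with all cells, and set $j=1$.
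\While{at least two cells remain}
\State Run $\textsc{Fit}(E,\eps/(8j^2),2^{-j}/12)$ on each remaining cell $E$.
\State Pair up the cells, leaving at most one unpaired.
\State In each pair, keep only a cell with the larger fitted maximum. Increase $j$ by one.
\EndWhile
\State \Return a maximizer of $\textsc{Fit}(E,\eps/4,1/6)$ over the last cell $E$.
\end{algorithmic}
\end{algorithm}

\section{Sensitivity of the Replayed Agent State}
\label{sec:sens}

The inner loop conditions on the agent state, and a state may have probability as small as $\eta$. We therefore need to bound the \emph{relative} change in its probability as $\theta$ moves. The conditional probability of ending in a given state is a martingale with at most $w$ values at each time, so we begin with such martingales.

\subsection{Variation of Martingales with Few Values}

For $q<2$, the $q$th moment of the last term of a general martingale does not control the sum of the $q$th moments of its increments, as simple random walk shows. It does when the number of values is bounded. The values themselves may change with time.

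\begin{theorem}[Variation inequality]\label{thm:mart}
Let $1<q<2$ and $k\ge2$. If $X_0,\dots,X_n$ is a real martingale and each $X_t$ takes at most $k$ values, then
\[
\sum_{t=0}^{n-1}\E|X_{t+1}-X_t|^q\le8\Bigl(\frac2{q-1}\Bigr)^{k-1}\E|X_n|^q .
\]
\end{theorem}

\begin{proof}
Write $\alpha=q-1$. We track, for each $j\le k$, the error of approximating $X_t$ by $j$ points.

\emph{Step 1: a smooth approximation error.} For $u,v\ge0$ let
\[
\varphi(u,v)=u^q+v^q-(u+v)^q+quv(u+v)^{q-2},\qquad\varphi(0,0)=0 .
\]
This function is continuous, vanishes on both axes, and tends to $u^q$ as $v\to\infty$. Its mixed derivative is $\varphi_{12}(u,v)=q(2-q)(3-q)uv(u+v)^{q-4}\ge0$. For a tuple $\bc=(c_1\le\dots\le c_j)$ define
\[
\phi_\bc(x)=\int_0^\infty\!\!\int_0^\infty\varphi_{12}(u,v)\,\one\{[x-u,x+v]\text{ contains no entry of }\bc\}\,du\,dv .
\]
Then $\phi_\bc(x)=\varphi(x-c_i,c_{i+1}-x)$ on $[c_i,c_{i+1}]$, and $\phi_\bc(x)=\dist(x,\bc)^q$ outside $[c_1,c_j]$.

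Call each nonempty interval $(c_i,c_{i+1})$ a \emph{gap}. Let $\omega_\bc$ equal $g^{\alpha-1}$ on a gap of length $g$, and zero outside the gaps. On a gap, with $u=x-c_i$ and $v=c_{i+1}-x$,
\[
\phi_\bc'=q\bigl(u^\alpha-v^\alpha+(v-u)g^{\alpha-1}\bigr),\qquad
\phi_\bc''=q\alpha(u^{\alpha-1}+v^{\alpha-1})-2qg^{\alpha-1}.
\]
The first derivative vanishes at every $c_i$, so it is locally absolutely continuous on $\mathbb R$. Almost everywhere,
\begin{equation}\label{eq:second}
\phi_\bc''(x)\ge q\alpha\dist(x,\bc)^{\alpha-1}-2q\,\omega_\bc(x).
\end{equation}

Put $F_t(\bc)=\E\phi_\bc(X_t)$, and let $F_{t,j}\ge0$ be its minimum over tuples of length $j$. The minimum is attained because $F_t$ is continuous and does not increase when the entries are projected onto the convex hull of the support of $X_t$.

\emph{Step 2: minimizers interlace.} We claim that for each minimizer $\bc$ of length $j\ge2$ there is a minimizer $\bb$ of length $j-1$ with $c_i\le b_i\le c_{i+1}$ for all $i$. Allow entries $\pm\infty$, which do not affect $\phi_\bc$. With $c_0=-\infty$ and $c_{j+1}=\infty$,
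\[
\one\{[y,z]\text{ contains no entry of }\bc\}=\sum_{i=0}^j\one\{c_i<y\}\one\{z<c_{i+1}\}.
\]
Each summand is a nonincreasing function of one coordinate times a nondecreasing function of another, and is therefore submodular. So for sorted tuples of equal length,
\[
F_t(\bb\vee\bc)+F_t(\bb\wedge\bc)\le F_t(\bb)+F_t(\bc),
\]
where $\vee$ and $\wedge$ are the coordinatewise maximum and minimum.

Take any minimizer $\bb$ of length $j-1$ and append $+\infty$. Then $\bb\wedge\bc$ has $j$ finite entries, so $F_t(\bb\wedge\bc)\ge F_t(\bc)$. It follows that $(\max\{b_i,c_i\})_{i<j}$ is also a minimizer. Prepend $-\infty$ to this tuple and argue in the same way, with $\vee$ and $\wedge$ exchanged. This shows that $(\min\{\max\{b_i,c_i\},c_{i+1}\})_{i<j}$ is a minimizer, which proves the claim.

\emph{Step 3: a recursion in $j$.} Fix $t$. Let $\bc^k$ list the support of $X_{t+1}$, with repetitions if necessary, so that $F_{t+1}(\bc^k)=0$. Step~2 supplies successively interlacing minimizers $\bc^{k-1},\dots,\bc^1$ of $F_{t+1}$. The closure of each gap of $\bc^{j+1}$ contains an entry of $\bc^j$. Since $\alpha<1$, this gives $\dist(x,\bc^j)^{\alpha-1}\ge\omega_{\bc^{j+1}}(x)$.

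Let $\lambda_t(y)=\E(X_{t+1}-y)_+-\E(X_t-y)_+$. By the martingale property, $\lambda_t$ is nonnegative and compactly supported. Moreover,
\begin{equation}\label{eq:taylor}
\E\phi(X_{t+1})-\E\phi(X_t)=\int\lambda_t\,\phi''
\end{equation}
whenever $\phi'$ is locally absolutely continuous. Set $J_{t,j}=\int\lambda_t\,\omega_{\bc^j}$. For $j<k$, \eqref{eq:second} yields
\[
F_{t+1,j}-F_{t,j}\ge F_{t+1}(\bc^j)-F_t(\bc^j)\ge q\alpha J_{t,j+1}-2qJ_{t,j}.
\]
Sum over $t$, and write $J_j=\sum_tJ_{t,j}$ and $M=\E|X_n|^q$. The zero tuple shows that $F_{n,j}\le M$. Hence $J_{j+1}\le(2/\alpha)(M/2+J_j)$. As $J_1=0$ and $2/\alpha>2$, we obtain $J_k\le(2/\alpha)^{k-1}M$.

\emph{Step 4: $J_k$ controls the increments.} Put $\Delta=X_{t+1}-X_t$. By \eqref{eq:taylor}, Taylor's formula and the martingale property, $J_{t,k}=\E R$, where
\[
R=\int_{X_t}^{X_{t+1}}(X_{t+1}-y)\,\omega_{\bc^k}(y)\,dy\ge0 .
\]
Condition on $X_t=x$, a point in the convex hull of $\bc^k$. Let $g$ be the length of the gap that contains $x$, with $g=0$ if $x$ is an entry of $\bc^k$. Every gap met between $x$ and $X_{t+1}$ has length at most $\max\{g,|\Delta|\}$. Thus, if $|\Delta|\ge g/2$ and $\Delta\ne0$,
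\[
R\ge\tfrac12\Delta^2(2|\Delta|)^{q-2}\ge\tfrac14|\Delta|^q .
\]
Jumps with $|\Delta|<g/2$ can only go toward the nearer end of the gap, say upward. All downward jumps then have size at least $g/2$. Conditionally on $X_t=x$, therefore,
\[
\E\bigl[|\Delta|^q;|\Delta|<\tfrac g2\bigr]\le(\tfrac g2)^\alpha\,\E\Delta_+=(\tfrac g2)^\alpha\,\E\Delta_-\le\E\bigl[|\Delta|^q;|\Delta|\ge\tfrac g2\bigr].
\]
It follows that $\E|\Delta|^q\le8J_{t,k}$. Summing over $t$ completes the proof.
\end{proof}

\subsection{Relative Perturbation of Inhomogeneous Chains}

We now turn the variation inequality into a perturbation bound. Allowing complex perturbations will control all derivatives of $V_D$ at once.

\begin{lemma}[Entrywise perturbation]\label{lem:pert}
Let $K_0,K_1,\dots$ be $w\times w$ stochastic matrices with entries at least $\eta$. Let $\tilde K_t$ be complex matrices with row sums one and $|\tilde K_t-K_t|\le\delta K_t$ entrywise, where $\delta\Lambda\le1/2$. For a probability vector $\nu$, put $p_n=\nu K_0\cdots K_{n-1}$ and $\tilde p_n=\nu\tilde K_0\cdots\tilde K_{n-1}$. Then
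\[
|\tilde p_n(s)-p_n(s)|\le2\delta\Lambda\,p_n(s)\qquad\text{for all $n$ and $s$.}
\]
\end{lemma}

\begin{proof}
We use induction on $n$, the case $n=0$ being trivial. Fix $n\ge1$ and $s$. Let $(s_t)$ be the unperturbed chain, and let $H_t=K_t\cdots K_{n-1}\one_{\{s\}}$. The martingale $X_t=H_t(s_t)$ takes at most $w$ values at each time. Its last term is an indicator, so $\E|X_n|^q=p_n(s)\ge\eta$.

The increment $\Delta_t=X_{t+1}-X_t$ is bounded by the oscillation of $H_{t+1}$, which is at most $(1-w\eta)^{n-1-t}\le e^{-2\eta(n-1-t)}$. Distinguishing whether or not $|\Delta_t|\le\eta^4$, we get
\[
|\Delta_t|\le\eta^2e^{-\eta(n-1-t)}+\eta^{-4\alpha}|\Delta_t|^{1+\alpha}.
\]
Take $\alpha=m/(m+4L)$, so that $\eta^{-4\alpha}\le e^m$. Theorem~\ref{thm:mart} gives
\[
\sum_{t<n}\E|\Delta_t|\le2\eta+8e^m(2/\alpha)^mp_n(s)\le\Lambda\,p_n(s).
\]
Telescoping, and using that the rows of $\tilde K_t-K_t$ sum to zero,
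\[
\tilde p_n(s)-p_n(s)=\sum_{t<n}\sum_{x,x'}\tilde p_t(x)\,(\tilde K_t-K_t)(x,x')\,\bigl(H_{t+1}(x')-H_t(x)\bigr).
\]
By induction, $|\tilde p_t|\le2p_t$ for $t<n$. The modulus of the right side is thus at most $2\delta\sum_t\E|\Delta_t|\le2\delta\Lambda\,p_n(s)$.
\end{proof}

\begin{remark}
Lemma~\ref{lem:pert} has two close antecedents. For the stationary law of a \emph{homogeneous} chain, O'Cinneide \cite{OC93} proves an entrywise bound with a factor of order $w$ in place of $\Lambda$. For branching programs that read a nearly fair coin, Steinberger \cite{Ste13} proves an \emph{additive} bound with the factor $O(\log n)^{w-2}$, and \cite{CHRT18} builds on it to bound all higher Fourier levels. The polylogarithmic behavior at fixed width is thus known from those works. The proof above is different and does not use random restrictions. It gives what the design problem needs: relative error, arbitrary transition probabilities, and the base $L/w$. Martingales with few values also appear in Sonin's work on inhomogeneous chains \cite{Son08}, and Step~2 is a lattice argument in the style of \cite{Top78}.
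\end{remark}

\section{Theoretical Guarantees under a General Environment}
\label{sec:upper}

Lemma~\ref{lem:pert} holds for every realization of the log, and relative bounds survive averaging and conditioning. This is why no property of the environment enters the next two theorems.

\subsection{Analyticity of the Outer Objective}

\begin{theorem}[Environment-free analyticity]\label{thm:analytic}
Under Assumptions~\ref{ass:pos} and~\ref{ass:log}, for every $\theta\in\Theta$ the function $V_D$ extends holomorphically from $\Theta\cap U_\theta$ to
\[
U_\theta=\Bigl\{z\in\mathbb C^N:\ \sum_iz_i=1,\quad|z_i-\theta_i|<\varrho\,(\theta_i+\eta/N)\ \text{for all }i\Bigr\},
\]
and $|V_D|\le3\sigma$ there. In particular, if $\sum_ix_i=0$ and $|x_i|\le\theta_i+\eta/N$ for all $i$, the $k$th derivative of $V_D$ at $\theta$ in the direction $x$ has modulus at most $3\sigma\,k!\,\varrho^{-k}$.
\end{theorem}

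\begin{proof}
Put $\beta=\varrho\Lambda\le10^{-3}$. For $z\in U_\theta$, the rows of $f_z=\sum_iz_if_i$ sum to one, and
\[
|f_z-f_\theta|\le\varrho(f_\theta+\eta)\le2\varrho f_\theta .
\]

\emph{The averaged model.} The expectations in \eqref{eq:D} define polynomials $D^{(n)}_z$. By Lemma~\ref{lem:pert}, $|D_z^{(n)}-D_\theta^{(n)}|\le4\beta D_\theta^{(n)}$ on $U_\theta$. At real points of $U_\theta$ the kernel $f_z$ is positive and stochastic, so the polynomials converge there. By Montel's theorem and the identity theorem, they converge on $U_\theta$ to a holomorphic $D_z$ with $|D_z-D_\theta|\le4\beta D_\theta$. Consequently $\bar O_z$ is holomorphic and $|\bar O_z-\bar O_\theta|\le9\beta\bar O_\theta$. The rows of $\bar P_z$ sum to one, and
\begin{equation}\label{eq:model}
|\bar r_z-\bar r_\theta|\le9\beta,\qquad\sum_{s'}|\bar P_z(s'|s,a)-\bar P_\theta(s'|s,a)|\le12\beta .
\end{equation}

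\emph{The policy.} Let $\zeta=(1-\gamma)/20$. On the ball $\mathcal B=\{u\in\mathbb C^{\mathcal S\times\mathcal A}:\|u\|_\infty\le\tau\zeta\}$ define, with the principal logarithm,
\[
v^u(s)=v_\theta(s)+\tau\log\sum_a\pi_\theta(a|s)e^{u(s,a)/\tau},\qquad
\pi^u(a|s)=\frac{\pi_\theta(a|s)e^{u(s,a)/\tau}}{\sum_{a'}\pi_\theta(a'|s)e^{u(s,a')/\tau}}.
\]
These are holomorphic near $\mathcal B$, and $|\pi^u-\pi_\theta|\le3\zeta\pi_\theta$ on $\mathcal B$. The gradient of $v^u(s)$ is $\pi^u(\cdot|s)$, so $u\mapsto v^u$ is $(1+3\zeta)$-Lipschitz. The map $T_z(u)=\bar r_z+\gamma\bar P_zv^u-Q_\theta$ therefore has Lipschitz constant at most
\[
\gamma(1+12\beta)(1+3\zeta)\le(1+\gamma)/2 .
\]
The oscillation of $v_\theta$ is at most $\sigma$. By \eqref{eq:bellman} and \eqref{eq:model},
\[
\|T_z(0)\|_\infty\le21\beta\sigma\le\tfrac{1-\gamma}2\,\tau\zeta .
\]
Thus $T_z$ is a contraction of $\mathcal B$ into itself. Its fixed point $u_z$ is the uniform limit of the iterates started at zero, and so is holomorphic in $z$. For $z\in\Theta\cap U_\theta$ these iterates are real, and uniqueness in \eqref{eq:bellman} gives $Q_z=Q_\theta+u_z$. Hence $\pi_z=\pi^{u_z}$ extends the learned policy.

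\emph{The deployed value.} For $z\in\Theta\cap U_\theta$, a change of measure gives
\[
V_D(z)=\sum_{t\ge0}\gamma^t\,\E_\theta\Bigl[r(s_t,a_t,o_{t+1})\prod_{j=0}^t\frac{\pi_z(a_j|s_j)\,f_z(s_{j+1}|s_j,a_j,o_{j+1})}{\pi_\theta(a_j|s_j)\,f_\theta(s_{j+1}|s_j,a_j,o_{j+1})}\Bigr],
\]
because the factors contributed by the environment cancel. Each term is holomorphic on $U_\theta$. Each fraction has modulus at most $(1+3\zeta)(1+2\varrho)\le\chi$, where $\chi=1+(1-\gamma)/2$. The series converges uniformly and is bounded by $\chi/(1-\gamma\chi)\le3\sigma$. The derivative bound is Cauchy's estimate.
\end{proof}

The same proof applies to the value truncated at any horizon.

\subsection{Complexity of Algorithm~\ref{alg:main}}

Analyticity makes $V_D$ close to a polynomial of low degree on each cell. The cost of the search is then proportional to the number of cells.

\begin{theorem}[Upper bound]\label{thm:upper}
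Under Assumptions~\ref{ass:pos} and~\ref{ass:log}, Algorithm~\ref{alg:main} returns an $\eps$-optimal design with probability at least $2/3$. For all $w\ge2$, $\eta\le1/w$ and $\eps\le1/2$, its number of evaluations, and hence $\mathcal K(w,\eta,\eps)$, is at most
\[
\Bigl(C\bigl(1+\tfrac Lw\bigr)\Bigr)^{w(N-1)}\,\frac{\log^N(1/\eps)}{\eps^2}.
\]
\end{theorem}

\begin{proof}
Consider a cell with center $\theta$ and omitted index $i_0$, parametrized by $x\in[-1,1]^d$. For complex $x$ with $\|x\|_\infty\le4$, the corresponding point $z$ satisfies
\[
|z_i-\theta_i|\le2h(\theta_i+\eta/N)\quad(i\ne i_0),\qquad|z_{i_0}-\theta_{i_0}|\le4h<\varrho\,\theta_{i_0}.
\]
So $z\in U_\theta$. By Theorem~\ref{thm:analytic} and Cauchy's estimate along complex lines, the homogeneous Taylor term of degree $k$ is at most $3\sigma4^{-k}$ on the cell. Thus $V_D$ is within $4\sigma4^{-n}$ of a polynomial of degree less than $n$.

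Interpolation at $n$ Chebyshev nodes has norm at most $1+\frac2\pi\log n$ in the supremum norm \cite{Riv74}, so its tensor power has norm at most $\Gamma_n$. With probability at least $1-\delta'$, all averages computed by \textsc{Fit} are accurate to $\eps'/(2\Gamma_n)$. The uniform error of the fitted polynomial is then at most $4\sigma(1+\Gamma_n)4^{-n}+\eps'/2\le\eps'$. Since $n\le C\log(1/\eps')$ and $(1+\log n)^{2d+1}\le Cn$, one call uses at most
\[
C\eps'^{-2}\log^N(1/\eps')\log(1/\delta')
\]
evaluations.

In round $j$, consider a remaining cell with the largest true maximum. Except with probability $2^{-j}/6$, the fits of this cell and of its opponent are both accurate. In that case the best remaining maximum drops by at most $\eps/(4j^2)$. Over all rounds, the loss is less than $\eps/2$, except with probability $1/6$. The last line loses at most another $\eps/2$, except with probability $1/6$. This proves correctness.

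At most $2^{2-j}B$ cells take part in round $j$, and the cost per cell grows polynomially in $j$. The total cost is therefore at most $CB\eps^{-2}\log^N(1/\eps)$. Finally, $m\ge w/2$ and $L\le2^w(1+L/w)$ give $L\Lambda\le(C(1+L/w))^w$. The result follows from \eqref{eq:cells}.
\end{proof}

\section{A Matching Lower Bound under a POMDP Environment}
\label{sec:lower}

In Theorem~\ref{thm:upper}, each free weight contributes $w$ powers of $L$. Of these, $w-1$ come from the sensitivity of the agent, and one comes from the range of $\log(\theta_i+\eta/N)$. We now show that all of them are needed. The environment will run a computation on the agent's memory during replay, so that $V_D$ has a narrow peak at a location of our choice.

Let $\mathcal S=\{0,\dots,m\}$ and $\mathcal A=\{0,1\}$. An observation is a pair $o=(g,b)$, where $b$ is a bit and the \emph{instruction} $g=(g_1,\dots,g_N)$ is a tuple of maps from $\mathcal S$ to itself. Set
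\begin{equation}\label{eq:dict}
f_i(s'|s,a,o)=\eta+(1-w\eta)\one\{s'=g_i(s)\},\qquad r(s,a,o)=\one\{a=b\}.
\end{equation}
At each step, the agent thus draws an index $i\sim\theta$ and applies $g_i$. With probability $w\eta$, independently, a \emph{fault} sends it to a uniform state instead. The behavioral policy plays independent uniform actions.

A \emph{program} is a finite sequence of independent random instructions. Its \emph{survival probability} is the probability that a run without faults, started at $0$, ends at $0$. When we describe an instruction, states that are not mentioned are left fixed.

\subsection{Hiding a Peak in the Simplex}

The first lemma adapts the alternating AND--OR construction for the coin problem \cite{BV10} to a coin of arbitrary bias.

\begin{lemma}[Amplifier]\label{lem:amp}
Let $2\le\ell\le\bar\ell$, $i\le d$ and $\theta_i^*\in(0,1)$. There is a program of length at most $4\bar\ell e^{3\ell m}/\theta_i^*$ that, without faults, fixes state $m$ and takes state $0$ into $\{0,m\}$. Its survival probability is $e^{-\bar\ell+y_i(\theta)}$, where $y_i(\theta)=0$ if $\theta_i=\theta_i^*$, and
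\[
|y_i(\theta)|\ge\min\bigl\{(\ell/2)^m\,|\log(\theta_i/\theta_i^*)|,\ \bar\ell/2\bigr\}\qquad\text{for all }\theta\in\Theta .
\]
\end{lemma}

\begin{proof}
Put $\ell_j=\ell$ for $j<m$ and $\ell_m=\bar\ell$. Define $S_0=\theta_i$ and $S_j=(1-\kappa_jS_{j-1})^{T_j}$, and let a star denote the value at $\theta_i=\theta_i^*$. We take $T_j=\lceil\ell_j/S_{j-1}^*\rceil$, and choose $\kappa_j\in(0,1)$ so that $S_j^*=e^{-\ell_j}$. This is possible because $\kappa_j=1$ would give a smaller value.

We build programs $\Pi_j$ that fix all states $s\ge j$, take $0$ into $\{0,j\}$, and have survival probability $S_j$. The program $\Pi_1$ consists of $T_1$ instructions. With probability $\kappa_1$, each of them is ``if the index is $i$, send $0$ to $1$'', and otherwise it is the identity.

For $j\ge2$, the program $\Pi_j$ consists of $T_j$ blocks. A block is a copy of $\Pi_{j-1}$ followed by one instruction that ignores the index. This instruction sends $j-1$ to $0$ and, with probability $\kappa_j$, simultaneously sends $0$ to $j$. A block therefore takes $0$ to $j$ with probability $\kappa_jS_{j-1}$, and back to $0$ otherwise, as required. The length of $\Pi_m$ is at most
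\[
\prod_{j=1}^m2T_j\le\frac{4\bar\ell}{\theta_i^*}(4\ell e^\ell)^{m-1}\le\frac{4\bar\ell e^{3\ell m}}{\theta_i^*}.
\]

Let $u_j=\log(S_j/S_j^*)$, allowing $u_0=-\infty$. The function $\psi_j(x)=-\log(1-\kappa_jx)$ is convex and vanishes at zero, so $\psi_j(x)/x$ is increasing. Hence
\[
|u_j|=\ell_j\Bigl|\frac{\psi_j(S_{j-1})}{\psi_j(S_{j-1}^*)}-1\Bigr|\ge\ell_j|e^{u_{j-1}}-1|\ge\frac{\ell_j}2\min\{|u_{j-1}|,1\}.
\]
Since $\ell\ge2$, iterating gives $|u_m|\ge\frac{\bar\ell}2\min\{(\ell/2)^{m-1}|u_0|,1\}$. Take $y_i=u_m$.
\end{proof}

Survival in the amplifier is a rare event, but the inner loop conditions on it. We use this to turn the amplifier into a peak of $V_D$. Set
\[
\bar\ell=\frac L{20N},\qquad\ell=\frac{\bar\ell}{2Nm},\qquad G=(\ell/2)^m,\qquad
\mathsf d(\theta,\theta^*)=\max_{i\le d}|\log(\theta_i/\theta_i^*)|.
\]
From now on $2\le w\le cL$. Taking $c$ small ensures that $\ell\ge2$, that $w\le L$, and that $L$ exceeds any required constant. A \emph{target} is a point $\theta^*\in\Theta$ with $\eta^{1/10}\le\theta_i^*\le\eta^{1/20}$ for all $i\le d$.

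\begin{lemma}[Hidden peak]\label{lem:peak}
There are constants $0<c_1\le1\le C_1$, depending only on $N,\gamma,\tau$, with the following property. For each $\delta\in[\eta^{1/20},1/4]$ there is a number $V_0$ such that, for every target $\theta^*$, some finite POMDP with the kernels and reward \eqref{eq:dict} satisfies
\[
V_D(\theta^*)-V_0\ge c_1\delta,\qquad
|V_D(\theta)-V_0|\le C_1\delta\bigl(e^{-G\mathsf d(\theta,\theta^*)}+e^{-\bar\ell/2}\bigr)\quad\text{for all }\theta\in\Theta .
\]
Its latent chain is irreducible and aperiodic, and ignores the actions. Deployment starts from the stationary law of this chain, with $s_0=0$.
\end{lemma}

\begin{proof}
\emph{The environment.} Concatenating amplifiers multiplies their survival probabilities, since they all fix $m$. A final instruction that sends $0$ to $m$ at random multiplies the result by any chosen constant in $[0,1]$. With $Y=\sum_{i\le d}y_i$, we can thus form $2N$ programs, each containing at most $N$ amplifiers, whose survival probabilities are $e^{-N\bar\ell}=\eta^{1/20}$ times
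\begin{equation}\label{eq:types}
e^Y,\qquad1,\qquad e^{Y+y_i}\ \ (i\le d),\qquad e^{Y-y_i}\ \ (i\le d).
\end{equation}
Call the first program \emph{central}. Begin each program with an instruction that sends every state to $0$, and pad the programs with identities to a common length $n$. Since $e^{3\ell m}\le\eta^{-3/160}$, we can take $n\le\eta^{-1/5}$ for large $L$.

The environment runs in independent cycles. In each cycle it picks one of the $2N$ programs uniformly and emits it. It then emits a \emph{pause} of $M$ or $M+1$ identity instructions, with equal probability, where $M=\lceil\eta^{-1/2}\rceil$. Given the choice of program, the bits $b$ are independent of each other and of everything else. They equal $1$ in central cycles, and have mean $\mu$ in other cycles, where
\[
\tfrac1{2N}+\bigl(1-\tfrac1{2N}\bigr)\mu=\tfrac12+\delta .
\]
Note that $\mu\in[1/3,3/4]$. The current program and the position in the cycle form a finite, irreducible and aperiodic latent chain.

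\emph{The learned policy.} Consider the stationary replay, and condition on the program of the cycle that contains $o_{t+1}$. The probability that $o_{t+1}$ is not in the pause, or that a fault has already occurred in this cycle, is at most
\[
n/M+3Mw\eta\le\eta^{1/4}.
\]
So the conditional probability of $s_t=0$ is within $\eta^{1/4}$ of the survival probability of that program. Let $\Psi(\theta)$ be the probability that the cycle is central, given $s_t=0$. The weights in \eqref{eq:types} sum to at least one, so Bayes' rule gives
\[
|\Psi-\Psi_0|\le(2N+1)\eta^{1/5},\qquad\Psi_0=\frac{e^Y}{1+e^Y\bigl(1+\sum_{i\le d}2\cosh y_i\bigr)}.
\]
By Lemma~\ref{lem:amp},
\begin{equation}\label{eq:psi}
\Psi_0(\theta^*)=\frac1{2N},\qquad\Psi_0(\theta)\le e^{-\max_i|y_i|}\le e^{-G\mathsf d(\theta,\theta^*)}+e^{-\bar\ell/2}.
\end{equation}

The kernels and the environment ignore the actions, so $\bar P_\theta(\cdot|s,a)$ does not depend on $a$. Therefore
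\[
Q_\theta(0,1)-Q_\theta(0,0)=\bar r_\theta(0,1)-\bar r_\theta(0,0)=2\mu-1+2(1-\mu)\Psi(\theta).
\]
Let $\varsigma(x)=1/(1+e^{-x/\tau})$ and $\bar\pi=\varsigma(2\mu-1)$. The derivative of $\varsigma$ lies between two positive constants on $[-1,1]$. Hence
\begin{equation}\label{eq:pol}
c\,\Psi(\theta)\le\pi_\theta(1|0)-\bar\pi\le C\,\Psi(\theta).
\end{equation}

\emph{The deployed value.} The deployed agent stays at $0$ until it meets a fault or an instruction outside a pause. Thus $\Pp(s_t\ne0)\le t(n/M+w\eta)\le t\eta^{1/4}$. An agent that always plays $\pi_\theta(\cdot|0)$ earns $\frac12+\delta(2\pi_\theta(1|0)-1)$ per step in expectation. Couple the two agents, and put $V_0=\sigma(\frac12+\delta(2\bar\pi-1))$, which does not depend on the target. We obtain
\[
\bigl|V_D(\theta)-V_0-2\sigma\delta(\pi_\theta(1|0)-\bar\pi)\bigr|\le\sigma^2\eta^{1/4}\le\sigma^2\delta\eta^{1/5}.
\]
Since $\eta^{1/5}\le e^{-\bar\ell/2}$, both claims follow from \eqref{eq:psi} and \eqref{eq:pol} when $L$ is large.
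\end{proof}

\subsection{Complexity of Any Design Procedure}

It remains to count the places where the peak can hide. The testing argument is the usual one for bandit lower bounds; see, e.g., \cite{SBC17}.

\begin{theorem}[Lower bound]\label{thm:lower}
There is $c>0$, depending only on $N,\gamma,\tau$, such that for $2\le w\le cL$ and $\eta^{1/20}\le\eps\le c$,
\[
\mathcal K(w,\eta,\eps)\ge\Bigl(\frac{cL}w\Bigr)^{w(N-1)}\frac1{\eps^2}.
\]
The bound holds already for finite POMDPs with two actions, a uniform behavioral policy, and Gaussian evaluation noise.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:peak} with $\delta=4\eps/c_1$, and write $W_{\theta^*}=V_D-V_0$ for the instance with target $\theta^*$. Fix a constant $R\ge1$ with $C_1e^{-R}\le c_1/4$. Take $L$ so large that also $C_1e^{-\bar\ell/2}\le c_1/4$. Then
\begin{equation}\label{eq:drop}
W_{\theta^*}(\theta)\le c_1\delta/2\le W_{\theta^*}(\theta^*)-2\eps\qquad\text{whenever }\mathsf d(\theta,\theta^*)\ge R/G .
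\end{equation}

Let $\mathcal T$ be the set of targets whose coordinates $\log\theta_i^*$, $i\le d$, lie on the grid of spacing $2R/G$ that starts at $-L/10$. By \eqref{eq:drop}, distinct members of $\mathcal T$ have disjoint sets of $\eps$-optimal designs. Since $G^d\le e^{\ell md}\le e^{\bar\ell/2}$, for large $L$ we have
\[
3\le\Bigl(\frac{LG}{40R}\Bigr)^d\le|\mathcal T|\le(LG)^d\le e^{\bar\ell}.
\]
For every $\theta$, at most $(k+1)^d$ members of $\mathcal T$ lie within distance $k/G$ of $\theta$. Consequently
\begin{equation}\label{eq:energy}
\sum_{\theta^*\in\mathcal T}W_{\theta^*}(\theta)^2\le2C_1^2\delta^2\Bigl(\sum_{\theta^*\in\mathcal T}e^{-2G\mathsf d(\theta,\theta^*)}+|\mathcal T|e^{-\bar\ell}\Bigr)\le C\eps^2 .
\end{equation}

Consider a procedure that makes $K$ evaluations, at points $\theta^{(1)},\dots,\theta^{(K)}$, with independent $\mathcal N(0,\sigma^2)$ noise. Let $\Pp_{\theta^*}$ be the law of its transcript and output. Let $\Pp_0$ be this law when the objective is replaced by the constant $V_0$. The chain rule for relative entropy and \eqref{eq:energy} give
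\[
\sum_{\theta^*\in\mathcal T}\mathrm{KL}(\Pp_0\,\|\,\Pp_{\theta^*})=\frac1{2\sigma^2}\sum_{k=1}^K\E_0\sum_{\theta^*\in\mathcal T}W_{\theta^*}(\theta^{(k)})^2\le CK\eps^2 .
\]
The success events for different targets are disjoint. By Pinsker's and Jensen's inequalities, the success probability averaged over $\mathcal T$ is at most
\[
\frac1{|\mathcal T|}+\sqrt{\frac{CK\eps^2}{|\mathcal T|}} .
\]
For this to reach $2/3$, we need $K\ge c|\mathcal T|/\eps^2$. Since $LG=L\,(L/(80N^2m))^m\ge(L/(80N^2w))^w$, the theorem follows.
\end{proof}

Theorems~\ref{thm:upper} and~\ref{thm:lower} give $\mathcal K=\Theta(L^{w(N-1)})$ as $\eta\to0$, for fixed $w$ and fixed small $\eps$. At such an accuracy, they also show that the cost is $\eta^{-o(1)}$ when $w=o(L)$, and is a positive power of $1/\eta$ when $w$ is a small constant multiple of $L$.

\begin{remark}[The geometry matters]
Take $\delta=1/4$ in Lemma~\ref{lem:peak} and a target with $\theta_1^*=\eta^{1/10}$. Starting from $\theta^*$, lower $\log\theta_1$ by $R/G$ and give the freed weight to $\theta_N$. As in \eqref{eq:drop}, $V_D$ falls by at least $c_1/8$. Somewhere on this segment, its derivative in the direction $\theta_1(e_1-e_N)$ is thus at least $cG$. So the radius in Theorem~\ref{thm:analytic} is optimal up to a factor $C^w$.

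The segment has Euclidean length at most $\sqrt2\,\eta^{1/10}$. For a Mat\'ern-$5/2$ kernel with fixed hyperparameters, the Lipschitz constant of a function is at most a constant times its reproducing kernel Hilbert space norm. The norm that sets the exploration parameter in \cite{VBB26} is therefore at least of order $\eta^{-1/10}$ on these instances, even when $w=N=2$.
\end{remark}

\begin{remark}[The log must be fixed]\label{rem:loop}
Suppose that the data are collected anew for each $\theta$, with a behavioral policy that reads the state of $f_\theta$. Then no bound in terms of the agent is possible. Take $w=N=2$ and the reward $\one\{a=b\}$. Let $f_1$ and $f_2$ move to state $1$ with probabilities $2/3$ and $1/3$, whatever their input. Let the behavioral policy play $a=s$ with probability $2/3$. The logged actions are then independent with mean $(4+\theta_1)/9$.

Fix an interval $I\subset(4/9,5/9)$. Let $b_{t+1}=1$ exactly when the average of $a_{t-n},\dots,a_{t-1}$ lies in $I$, and start deployment with this average as near as possible to the midpoint of $I$. As $n\to\infty$, Hoeffding's inequality shows that $V_D$ tends to $\sigma\varsigma(1)$ when $(4+\theta_1)/9$ is that midpoint. It tends to $\sigma\varsigma(-1)$ uniformly when $(4+\theta_1)/9$ is outside any fixed neighborhood of $I$. There are arbitrarily many intervals with disjoint neighborhoods, so the testing argument above gives an arbitrarily large lower bound.
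\end{remark}

\section{Conclusions}

We asked how many evaluations it takes to tune the memory of a soft $Q$-learning agent that is trained on a fixed log. The answer can be bounded in terms of the agent alone. It is polylogarithmic in the inverse of the smallest transition probability, and the exponent is exactly the number of agent states times the number of free mixture weights. At this level of precision, arbitrary non-Markovian environments are no harder than finite POMDPs.

Several questions remain. Our bounds differ by a factor $C^{w(N-1)}\log^N(1/\eps)$, and we have not matched their dependence on $N$, $\gamma$ and $\tau$ in the constants. The lower bound concerns procedures that see only evaluations, so a designer who also inspects the log or the learned $Q$-tables may need fewer rollouts. Finally, we count evaluations and not the length of the log. The hard instances rely on rarely visited states, and the joint cost in offline data and online evaluations is open.

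\end{document}
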